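\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{exa}{Example}

\def\Rset{\mathbb{R}}
\def\Nset{\mathbb{N}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\proof{\noindent\mbox{\bf{Proof}\ }}
\def\qed{\ \hfill $\square$\medskip}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\dcl}{dcl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\def\algbreak{\textbf{break}}

\begin{document}

\title{Exact adaptive set-point regulation of tame discrete-time
nonlinear systems without an excitation assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when an adaptive controller can bring an unknown discrete-time
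system exactly to a target state.
The plants are continuous and tame: they come from countably many
finitely parametrized models that are locally definable in an o-minimal
structure.
This allows saturations, dead zones and ReLU networks.
Neither excitation nor identifiability is assumed.
Suppose that, for each plant, the target is reachable from every state,
an open set is reachable from the target, and arrival at the target can
be recognized from the output.
We prove that exact regulation in finite time is then possible if and
only if regulation into every neighborhood of the target is possible.
In particular, one state feedback controller regulates all bounded
continuous semialgebraic plants of given dimensions that have these
reachability properties.
The main theorem concerns compact families that come from one model and
satisfy rank conditions.
If such a family can be regulated approximately, then it can be regulated
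exactly in a number of steps that is bounded uniformly over the family
and over bounded sets of initial states.
Both theorems fail if tameness is replaced by $C^\infty$ smoothness.
\end{abstract}

\paragraph*{keywords}
adaptive set-point regulation, dead-beat control, nonsmooth systems,
o-minimal structures

\section{Introduction}
Designs in nonlinear adaptive control usually start from a canonical form
and a Lyapunov function \cite{Krstic1995}.
Hanba \cite{Hanba2015} asked instead how little has to be assumed.
He showed that a $C^1$ system with measured state and a compact parameter
set can be driven exactly to a target in finite time under two
conditions.
The target must be reachable for each parameter, and one excitation signal
must make the parameter locally identifiable from every initial state.
The first condition is necessary.
The second is not, and it fails as soon as a parameter is redundant.
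What can take its place?

Two mechanisms are known to work without excitation.
The first is a chain condition.
If the parameter enters linearly, the set of parameters that agree with
the data can shrink only finitely many times
\cite{Zhao2002,Karafyllis2018}.
The analogous property of algebraic and analytic sets underlies the
theory of universal inputs and abstract regulation
\cite{Sontag1979,Sussmann1979,Sontag1981}.
The second mechanism is tolerance: if the goal survives a small error in
the model, then a search through a dense set of controllers
\cite{Martensson1985,Fu1986} or an approximately correct model
\cite{Ho2021,Li2026} is enough.
In particular, \cite{Li2026} obtains asymptotically optimal average
tracking for a class that includes ReLU networks.

Neither mechanism gives exact regulation of a system that is only
piecewise analytic.
Hitting a point tolerates no error, and the chain condition fails even for
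\[
 x(t+1)=u(t)-\max\{\theta^2-u(t)^2,0\}^2,\qquad \theta\in[0,1/2].
\]
If $\theta=0$, nonzero inputs reveal only that $\theta\le\min_t|u(t)|$,
and each positive estimate calls for a smaller nonzero input.
The loop of \cite{Hanba2015}, which fits a model and then steers it, may
therefore run forever.
The situation resembles that of Newton's method for tame equations, where
the general result is superlinear convergence \cite{Bolte2009} and not
termination.

The objective of this paper is to solve the exact regulation problem for
continuous tame systems, with state or output feedback.
Theorem~\ref{thm:finite} shows that approximate regulation implies exact
regulation, provided that the target is reachable and recognizable and
that an open set is reachable from it.
Theorem~\ref{thm:uniform}, the main result, bounds the time uniformly for
compact families that come from one model and satisfy rank conditions.
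For the systems of \cite{Hanba2015} that are tame and satisfy its
reachability and rank assumption, this answers the question above.
The excitation signal can be replaced by the ability to bring the state
back to a bounded set, and this condition is necessary and sufficient
(Corollary~\ref{cor:hanba}).
We know of no earlier result of this kind even for piecewise polynomial
systems.
Systems that have an excitation signal but are not tame are covered by
\cite{Hanba2015} and not by our theorems.

Several ingredients are borrowed.
The alternation of an experiment and a steering block is from
\cite{Hanba2015}, the use of a most informative experiment is in the
spirit of \cite{Sontag1979,Sussmann1979}, and the enumeration of
controllers is from \cite{Martensson1985,Fu1986}.
Lemma~\ref{lem:candidates} is a variant of a fact on pairs of o-minimal
structures \cite{Dries1998b}, and the proof of Lemma~\ref{lem:sharp} uses
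Ekeland's variational argument \cite{Ekeland1974}.
The new point is that, once further experiments can produce no new
independent number, an exact steering input is a definable function of
the data, although the plant may still be unknown.

\section{Definitions and notations}
Consider the system
\begin{equation}
 x(t+1)=f(x(t),u(t),\theta),\qquad y(t)=h(x(t),\theta),
 \label{eq:system}
\end{equation}
with state $x(t)\in\Rset^n$, input $u(t)\in\Rset^{n_u}$ and output
$y(t)\in\Rset^{n_y}$.
The unknown $\theta$ belongs to a set $\Omega$.
For each $\theta$, the maps $f$ and $h$ are continuous.
The target is the origin.
\emph{State feedback} means that $h(x,\theta)=x$.

A \emph{word} is a finite sequence of inputs, which we identify with a
vector.
The state reached from $x$ by the word $u$ is $\varphi(x;u,\theta)$.
Open and closed Euclidean balls are written $B(x,\rho)$ and
$\overline B(x,\rho)$.

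A \emph{controller} assigns to each output history $(y(0),\ldots,y(t))$
either an input $u(t)$ or the decision to stop.
It \emph{steers $X$ into $O$} if, for all $x(0)\in X$ and all
$\theta\in\Omega$, it stops at a finite time $t$ with $x(t)\in O$.
It does so \emph{within $T$ steps} if always $t\le T$.
When controllers are run one after another, each starts a new history at
the current output.

\begin{asm}\label{asm:reach}\rm
 For every $\theta\in\Omega$,
 \begin{enumerate}
 \item for every $x$ there is a word $u$ with $\varphi(x;u,\theta)=0$;
 \item the set of states reachable from $0$ has nonempty interior.
 \end{enumerate}
\end{asm}
This is weaker than Assumption~1 of \cite{Hanba2015}, whose rank condition
at $x=0$ implies the second item.

For $L\ge0$, let $H(x,\theta)=\sum_{t=0}^{L}\norm{y(t)}$, where the outputs
are generated from $x(0)=x$ by the zero input.
\begin{asm}\label{asm:test}\rm
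 There is $L\ge 0$ such that, for every $\theta$, $H(x,\theta)=0$ if and
 only if $x=0$.
 If $L\ge1$, then also $f(0,0,\theta)=0$.
\end{asm}
To \emph{test} is to apply $L$ zero inputs and check whether $H=0$.
The test succeeds exactly when it starts at the origin, and then it also
ends there.
Under state feedback, Assumption~\ref{asm:test} holds with $L=0$, and the
target need not be an equilibrium.

An expansion of the ordered field of real numbers is \emph{o-minimal} if
each definable subset of $\Rset$ is a finite union of points and
intervals.
The field itself, whose definable sets are the semialgebraic sets, is an
example.
So is its expansion by the exponential function and all analytic functions
restricted to compact boxes \cite{Dries1994}.
Fix an o-minimal structure.
A \emph{model} is a map $g(x,u,p)$, with $p$ in some $\Rset^d$, whose
restriction to $\{\norm{x}\le R,\norm{u}\le R\}\times\Rset^d$ is definable
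for every $R\in\Nset$.

\begin{asm}\label{asm:tame}\rm
 There is a countable set of models such that, for every $\theta$,
 \[
  (f(x,u,\theta),h(x,\theta))=g(x,u,p)\quad\mbox{for all }x,u
 \]
 for some $g$ in the set and some $p$, called a \emph{code} of $\theta$.
\end{asm}
We call such systems \emph{tame}.
The assumption holds if $\Omega\subset\Rset^{n_\theta}$ and $f,h$ are
composed of everywhere analytic functions, $\max$ and $\min$.
It also holds for the class of all continuous semialgebraic plants,
because there are only countably many defining formulas once their real
coefficients are regarded as the code.

Let $\cR$ be the real field expanded by the above restrictions of the
models.
Later we also add countably many real constants.
The structure $\cR$ is o-minimal and its language is countable.
Below, $\cN$ is either $\cR$ or an ultrapower of $\cR$.
A vector over $\cN$ is \emph{limited} if its norm is at most some element
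of $\Nset$.
``Definable'' allows parameters, ``$M$-definable'' allows parameters from
$M$, and ``$0$-definable'' allows none.
The set of values of $0$-definable functions at tuples from $A$ is denoted
by $\dcl(A)$.
We use the following standard facts, which hold in $\cN$ and in its
elementary substructures
\cite[Chapters 3, 4 and 6]{Dries1998a}, \cite{Pillay1986,Pillay1988}.
\begin{description}
\item[(O1)]
 Given finitely many definable functions on a definable set, the set has a
 finite partition into cells, definable over the same parameters, on each
 of which the functions are continuous and of constant sign.
 The finite members of a definable family of sets have bounded size.
\item[(O2)]
 A definable subset of $\cN^k$ has dimension $k$ if and only if it has
 nonempty interior, and its boundary has dimension less than $k$.
 If $Y\ne\emptyset$, then $\dim(\overline Y\setminus Y)<\dim Y$.
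 If all fibers of a definable surjection have dimension $l$, the dimension
 of the domain is $l$ plus that of the image.
\item[(O3)]
 A definable family of nonempty sets has a definable selection.
 A continuous definable function on a nonempty closed bounded definable set
 attains its minimum.
\item[(O4)]
 Each set $M=\dcl(A)$ is an elementary substructure, written $M\prec\cN$.
 The size $\rk(z/M)$ of a maximal subtuple of $z$ that is $\dcl$-independent
 over $M$ is well defined, and
 $\rk(z,y/M)=\rk(y/M)+\rk(z/\dcl(M,y))$.
 An independent tuple lies in no $M$-definable set with empty interior.
\end{description}

A \emph{program} of length $T\ge1$ is a control law
\[
 u(t)=\kappa_t(y(0),\ldots,y(t)),\qquad 0\le t<T,
\]
in which every $\kappa_t$ is bounded and $0$-definable in $\cR$.
There are countably many programs.
A rational word followed by a program is again a program.
A program \emph{solves} $(x,\theta)$ if it gives $x(T)=0$ for the plant
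$\theta$ with $x(0)=x$.

\section{Main results}
We first prove regulation in finite time and then turn to a uniform bound
on the time.
The first lemma is our substitute for the excitation signal.

\begin{lemma}\label{lem:experiment}
 Consider a plant over $\cN$ that is given by a model and a code
 $p\in\cN^d$ and takes limited values at limited arguments.
 Let $x(0)$ be limited.
 Then there is a program $\sigma$, with outputs $y(0),\ldots,y(T)$, such
 that the following hold for $M=\dcl(y(0),\ldots,y(T))$ and every limited
 word $u$ with entries in $M$.
 \begin{enumerate}
 \item Some program produces, on this plant and initial state, the inputs
 of $\sigma$ followed by $u$.
 \item All outputs of that run have entries in $M$.
 \end{enumerate}
\end{lemma}

\proof
Put $z=(x(0),p)$, and choose $\sigma$ so that the nonnegative integer
$\rk(z/M)$ is minimal.
Each entry of $u$ is the value of a $0$-definable function at
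$(y(0),\ldots,y(T))$.
Since the entry is limited, the function can be truncated to a bounded one
without changing this value.
This proves the first claim.

Let $y'$ be the tuple of additional outputs.
All states and inputs of the run are limited, so the entries of $y'$ lie
in $\dcl(M,z)$.
By (O4),
\[
 \rk(z/M)=\rk(z,y'/M)=\rk(y'/M)+\rk(z/\dcl(M,y')).
\]
By minimality, the last term is at least $\rk(z/M)$.
Hence $\rk(y'/M)=0$, that is, the entries of $y'$ lie in $M$.
\qed

After $\sigma$, the amount by which a word over $M$ misses the target is
thus an element of $M$.
We want a word over $M$ for which it vanishes.

\begin{lemma}\label{lem:candidates}
 Let $M\prec\cN$, and let $e\ge0$ be a definable function on a subset of
 $\cN^k$.
 There are finitely many $M$-definable functions $e_1,\ldots,e_m\ge0$ on
 $\cN^k$ such that $e(a)\in\{e_1(a),\ldots,e_m(a)\}$ whenever $a\in M^k$
 and $e(a)\in M$.
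\end{lemma}

\proof
Among the parameters that define $e$, take a maximal tuple $q\in\cN^l$
independent over $M$.
The others lie in $\dcl(M,q)$, so $e(a)=G(a,q)$ for an $M$-definable
function $G\ge0$ on $\cN^k\times\cN^l$.
If $l=0$, there is nothing to prove.
Otherwise, let $Y(a)$ be the set of all $s$ for which
$\{q':G(a,q')=s\}$ has nonempty interior.
This set is finite, since otherwise (O2) would give $\cN^l$ a subset of
dimension $l+1$.
By (O1) its size is bounded.
List its elements in increasing order, padded with zeros, as
$e_1(a),\ldots,e_m(a)$.

If $a\in M^k$ and $e(a)\in M$, the set $\{q':G(a,q')=e(a)\}$ is
$M$-definable and contains $q$.
By (O4) it has nonempty interior, so $e(a)\in Y(a)$.
\qed

\begin{lemma}\label{lem:zero}
 Let $M\prec\cR$, let $D=\overline B(0,R)\subset\Rset^k$ with $R\in\Nset$,
 and let $e\ge0$ be continuous and definable on $D$, with
 $e(D\cap M^k)\subset M$.
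 If $e$ has a zero, then it has a zero in $M^k$.
\end{lemma}

\proof
Let $e(v_0)=0$.
Apply (O1) on $D$ to the functions of Lemma~\ref{lem:candidates}, and let
$C$ be the $M$-definable cell that contains $v_0$.
Since $M\prec\cR$, each ball with rational center and radius that meets
$C$ contains a point of $C\cap M^k$.
Hence there are $a_j\in C\cap M^k$ with $a_j\to v_0$.
Passing to a subsequence, we have $e(a_j)=e_i(a_j)$ for one index $i$.
Continuity gives $e_i(v_0)=e(v_0)=0$.
The sign of $e_i$ is constant on $C$, so $e(a_j)=e_i(a_j)=0$.
\qed

For the first algorithm, let $\sigma_1,\sigma_2,\ldots$ be a list in which
every program occurs infinitely often, and let $\Gamma_k$ be a controller
that steers $\Rset^n$ into $B(0,1/k)$.

\begin{alg}\label{alg:finite}\rm
 \ \\
 \noindent{\bf{(Initialization)}} Set $k=1$.

 \noindent{\bf{(Loop)}}
 \begin{algorithmic}
  \STATE Run $\Gamma_k$ until it stops;
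  \STATE Run $\sigma_k$, and then test;
  \IF {the test succeeds}
  \STATE \algbreak;
  \ELSE
  \STATE Increase $k$ by one;
  \ENDIF
 \end{algorithmic}
\end{alg}

\begin{theorem}\label{thm:finite}
 Under Assumptions~\ref{asm:reach}, \ref{asm:test} and \ref{asm:tame},
 some controller steers $\Rset^n$ into $\{0\}$ if and only if, for every
 $\varepsilon>0$, some controller steers $\Rset^n$ into
 $B(0,\varepsilon)$.
 In that case Algorithm~\ref{alg:finite} steers $\Rset^n$ into $\{0\}$.
\end{theorem}

\proof
Necessity is clear.
For sufficiency, fix $\theta$.

We first show that every pair $(x,\theta)$ is solved by some program.
Apply Lemma~\ref{lem:experiment} with $\cN=\cR$ and $x(0)=x$, and let
$x(T)$ be the final state of $\sigma$.
Some word drives $x(T)$ to $0$.
On words of the same length, in a ball of integer radius that contains
this word, put
\[
 e(u)=H(\varphi(x(T);u,\theta),\theta).
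\]
This function is continuous and definable and has a zero.
It takes words over $M$ to $M$, by Lemma~\ref{lem:experiment} applied to
$u$ followed by $L$ zeros.
By Lemma~\ref{lem:zero}, it vanishes at a word $u$ over $M$.
Then $\varphi(x(T);u,\theta)=0$ by Assumption~\ref{asm:test}, and the first
claim of Lemma~\ref{lem:experiment} gives the program.

Next, let $V$ be an open ball of states that are reachable from $0$.
For each program $\sigma$, the set
$S_\sigma=\{x\in V:\sigma\mbox{ solves }(x,\theta)\}$ is definable, because
the runs from $V$ stay in a bounded set.
These countably many sets cover $V$.
By (O2), a definable set with empty interior is nowhere dense.
By Baire's theorem, some $S_\sigma$ therefore contains an open ball $V_1$.

By continuity, some rational word drives $0$, and hence a ball
$B(0,\varepsilon)$, into $V_1$.
This word followed by $\sigma$ is a program that solves $(x,\theta)$ for
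all $x\in B(0,\varepsilon)$.
It equals $\sigma_k$ for some $k>1/\varepsilon$.
The algorithm stops at the $k$-th iteration at the latest, and it stops
only at the origin.
\qed

Under state feedback, the approximate problem is easy in two common
situations.

\begin{lemma}\label{lem:approx}
 Assume state feedback, the first item of Assumption~\ref{asm:reach}, and
 one of the following.
 \begin{description}
 \item[(A)]
  Some controller $\Gamma$ stops for all $x(0)$ and $\theta$, and for each
  $\theta$ the states at which it stops form a bounded set.
 \item[(B)]
  $\Omega$ is a compact metric space and $f$ is continuous in all
  arguments.
  There are a continuous function $\omega$ with $\omega(0)=0$ and words
  $u_{x,\theta}$ such that, for all $x,\theta,\theta'$,
  \[
   \norm{\varphi(x;u_{x,\theta},\theta')}
   \le\omega(\dist(\theta,\theta'))(1+\norm{x}).
  \]
 \end{description}
 Then, for every $\varepsilon>0$, some controller steers $\Rset^n$ into
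 $B(0,\varepsilon)$.
\end{lemma}

\proof
In both cases the controller stops as soon as $\norm{x}<\varepsilon$.

(A) Enumerate the finite lists of pairs that consist of a rational open
ball and a nonempty rational word.
At the $k$-th iteration, run $\Gamma$.
Then apply the word of the first ball in the $k$-th list that contains the
state, or one zero input if there is no such ball.
For the true $\theta$, the closure of the set of stopping states is
compact.
By reachability and continuity, it is covered by finitely many rational
balls, each of which is driven into $B(0,\varepsilon)$ by a rational word,
together with $B(0,\varepsilon)$ itself.
The controller stops at the latest when it uses this list.

(B) At the start of the $k$-th block, let $x_k$ be the state and let
$\Omega_k$ be the compact set of parameters that agree with the past.
Choose $\theta_k\in\Omega_k$ and apply $u_{x_k,\theta_k}$, as in
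\cite{Hanba2015}.
Suppose that this never stops.
The sets $\Omega_k$ decrease, so
$\dist(\theta_k,\bigcap_j\Omega_j)\to0$.
Each parameter in the intersection reproduces the whole trajectory.
Hence $\norm{x_{k+1}}\le o(1)(1+\norm{x_k})$, so $x_k\to0$, a
contradiction.
\qed

Condition (A) is supplied by any controller that gives ultimate
boundedness with a known bound.
If each $f(\cdot,\cdot,\theta)$ is bounded, it holds for the controller
that applies one input and stops.
Taking for $\Omega$ a whole class of plants, we obtain a controller that
needs no model.

\begin{cor}\label{cor:universal}
 For given $n$ and $n_u$, there is one state feedback controller that
 drives every plant $x(t+1)=f(x(t),u(t))$ with $f$ bounded, continuous and
 semialgebraic, and satisfying Assumption~\ref{asm:reach}, from every
 initial state exactly to the origin in finite time.
\end{cor}

Next, we ask for a bound on the time.
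Compactness of $\Omega$ alone does not give one
(Example~\ref{ex:rank}), because the set of parameters for which a program
works need not be open.
The additional hypothesis is a rank condition, which we state in a form
that allows nonsmooth systems.

\begin{asm}\label{asm:rank}\rm
 $\Omega$ is a compact metric space, $f$ and $h$ are continuous in all
 arguments, and Assumption~\ref{asm:tame} holds with one model.
 Moreover:
 \begin{enumerate}
 \item
  For each $(\bar x,\bar\theta)\in\Rset^n\times\Omega$ there are a word
  $\bar u$ with $\varphi(\bar x;\bar u,\bar\theta)=0$, a matrix $E$ with
  $n$ columns, a constant $c\ge1$ and an open neighborhood $\cO$ of
  $(\bar x,\bar\theta)$ such that, for all $(x,\theta)\in\cO$, the map
  $\Phi(v)=\varphi(x;\bar u+Ev,\theta)$ satisfies
  \[
   c^{-1}\norm{v-v'}\le\norm{\Phi(v)-\Phi(v')}\le c\norm{v-v'},
   \qquad v,v'\in\overline B(0,1).
  \]
 \item
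  There is $c\ge1$ such that $c^{-1}\norm{x}\le H(x,\theta)\le c\norm{x}$
  for all $\theta$ and all $x$ in a fixed neighborhood of $0$.
 \end{enumerate}
\end{asm}

For a $C^1$ system, the first item follows from Assumption~1 of
\cite{Hanba2015}, which provides a steering word at which
$\partial\varphi/\partial u$ has rank $n$.
One takes for $E$ a small multiple of a right inverse of this Jacobian.
The second item is an observability condition at the target only, and it
is trivial under state feedback.
The codes need not be bounded or depend continuously on $\theta$.

We record some consequences of Assumptions~\ref{asm:test} and
\ref{asm:rank}.
By invariance of domain, $\Phi(B(0,1))$ is open.
Its boundary is at distance at least $1/c$ from $\Phi(0)$, so it contains
$B(\Phi(0),1/c)$.
With $\bar x=0$, this shows that Assumption~\ref{asm:reach} holds.
Shrink $\cO$ so that $\norm{\Phi(0)}<1/(2c)$ on it.
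Then $\Phi$ has a zero $v_0=v_0(x,\theta)$ with $\norm{v_0}\le1/2$.
By compactness and Assumption~\ref{asm:test}, the second item extends to
every bounded set of states, with a larger constant.
Hence there is an integer $c_1\ge1$ such that, for $(x,\theta)\in\cO$ and
$v\in\overline B(0,1)$,
\begin{equation}
 c_1^{-1}\norm{v-v_0}\le H(\varphi(x;\bar u+Ev,\theta),\theta)
 \le c_1\norm{v-v_0}.
 \label{eq:sharp}
\end{equation}
Countably many of the sets $\cO$ cover $\Rset^n\times\Omega$.
We fix such a cover and add the entries of its words $\bar u$ and matrices
$E$ to $\cR$ as constants.

We shall obtain the bound by repeating the proof of
Theorem~\ref{thm:finite} in an ultrapower.
There $M$ need not be dense, and Lemma~\ref{lem:zero} is not available.
The following lemma replaces it and is the core of the paper.

\begin{lemma}\label{lem:sharp}
 Let $M\prec\cN$ and $D=\{a\in M^n:\norm{a}\le1\}$.
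 Let $v_0\in\cN^n$ with $\norm{v_0}\le1/2$, and let $e\ge0$ be a definable
 function on the closed unit ball of $\cN^n$.
 Suppose that, for some positive $c\in\Nset$,
 \[
  e(a)\in M,\qquad c^{-1}\norm{a-v_0}\le e(a)\le c\norm{a-v_0}
  \qquad(a\in D).
 \]
 Then $v_0\in M^n$.
\end{lemma}

\proof
Suppose not.
Then $\rho(a)=\norm{a-v_0}$ is positive on $M^n$.
Note that $a\in M^n$ and $\rho(a)\le\rho(0)$ imply $a\in D$.

First, every approximation of $v_0$ can be improved:
\begin{equation}
 \mbox{for $a\in M^n$ and positive $k\in\Nset$, some $a'\in D$ has }
 \rho(a')\le\rho(a)/k.
 \label{eq:improve}
\end{equation}
Indeed, we may assume $\rho(a)\le\rho(0)$.
The vector $(v_0-a)/e(a)$ has norm at most $c$, so it is within $1/(ck)$
of a rational vector $q$.
Then $a'=a+e(a)q$ lies in $M^n$, and
$\rho(a')\le e(a)/(ck)\le\rho(a)/k$.

Call a set $P\subset D$ \emph{approaching} if, for each $a\in M^n$, some
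$a'\in P$ has $\rho(a')\le\rho(a)$.
The set $D$ is approaching.
If a finite union is approaching, then so is one of its members.
Let $e_1,\ldots,e_m$ be given by Lemma~\ref{lem:candidates}.
In the rest of the proof, definability and closure refer to the structure
$M$.

Second, we find a closed definable approaching set on which all $e_i$ are
continuous.
Take a definable approaching set $Y$ of least dimension.
By (O1), we may assume that all $e_i$ are continuous on $Y$.
By (O2), $\overline Y\setminus Y$ is not approaching, so there is
$a\in M^n$ with $\rho>\rho(a)$ on $\overline Y\setminus Y$.
By (\ref{eq:improve}), choose $a'\in D$ with
$(2c^2+1)\rho(a')\le\rho(a)$, and put
\[
 D'=\{b\in M^n:\norm{b-a'}\le 2c\,e(a')\}.
\]
The radius lies between $2\rho(a')$ and $2c^2\rho(a')$.
Hence $D'$ contains all $b\in M^n$ with $\rho(b)\le\rho(a')$, and
$\rho\le\rho(a)$ on $D'$.
Thus $Y\cap D'=\overline Y\cap D'$ is closed, definable and approaching.

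Third, let $\eta=1/(4c)$.
Among the closed definable approaching subsets of $Y\cap D'$, choose $Z$
such that the number of indices $i$ for which $e_i$ is $\eta$-Lipschitz on
$Z$ is maximal.
For some $i$, the set $P=\{a\in Z:e(a)=e_i(a)\}$ is approaching.
(It need not be definable.)
The function $e_i$ is not $\eta$-Lipschitz on $Z$.
To see this, take $a,a'\in P$ with $\rho(a')\le\rho(a)/(4c^2)$.
Then
\[
 e_i(a)-e_i(a')\ge\frac{3\rho(a)}{4c},\qquad
 \eta\norm{a-a'}\le2\eta\rho(a)=\frac{\rho(a)}{2c}.
\]

Finally, consider the closed definable set
\[
 Z'=\{z\in Z: e_i(z)\le e_i(z')+\eta\norm{z-z'}\mbox{ for all }z'\in Z\},
\]
on which $e_i$ is $\eta$-Lipschitz.
For $a\in P$, let $z$ minimize $e_i(z)+\eta\norm{z-a}$ over $Z$.
Such a point exists by (O3), and the triangle inequality gives $z\in Z'$.
Comparison with the value at $a$ gives
$\eta\norm{z-a}\le e_i(a)\le c\rho(a)$, and therefore
$\rho(z)\le(1+4c^2)\rho(a)$.
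Since $P$ is approaching, (\ref{eq:improve}) shows that $Z'$ is
approaching.
This contradicts the choice of $Z$.
\qed

The step of Theorem~\ref{thm:finite} that used Baire's theorem also needs
a uniform version.

\begin{lemma}\label{lem:ball}
 Let $(A_p)_{p\in\Rset^d}$ be a definable family of subsets of $\Rset^n$,
 and let $V$ be an open ball.
 There is $s>0$ such that, for every $p$, some open ball of radius $s$ in
 $V$ misses the boundary of $A_p$.
\end{lemma}

\proof
Otherwise (O3) gives a definable map $p(s)$, $0<s<1$, such that the
boundary of $A_{p(s)}$ meets every ball of radius $s$ in $V$.
Let $Y$ be the set of pairs $(s,x)$ with $x$ in this boundary.
By (O2), $\dim Y\le n$.
But $\overline Y\setminus Y$ contains $\{0\}\times V$, which has dimension
$n$.
This contradicts (O2).
\qed

\begin{lemma}\label{lem:list}
 Under Assumptions~\ref{asm:test} and \ref{asm:rank}, there is an integer
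 $J\ge1$ with the following property.
 For every $\theta$, one of the programs $\sigma_1,\ldots,\sigma_J$ solves
 $(x,\theta)$ for all $x\in B(0,1/J)$.
\end{lemma}

\proof
Suppose not.
For each $j\ge1$, choose $\theta_j$ for which the property fails with
$J=j$, and let $p_j$ be a code of $\theta_j$.
Let $\cU$ be a nonprincipal ultrafilter on the positive integers.
``Almost all $j$'' refers to $\cU$.
Let $\bar\theta\in\Omega$ be the limit of $(\theta_j)$ along $\cU$, let
$\cN$ be the ultrapower of $\cR$, and let $p\in\cN^d$ be the class of
$(p_j)$.
Since $\Omega$ is compact, the plant with code $p$ takes limited values at
limited arguments.
By {\L}o\'s's theorem, its run under a program is the class of the runs of
the plants $\theta_j$.

We first show that, for every $x\in\Rset^n$, some program solves
$(x,\theta_j)$ for almost all $j$.
Apply Lemma~\ref{lem:experiment} with $x(0)=x$.
The final state $x(T)$ is the class of a bounded sequence $(x_j)$.
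Let $\bar x$ be its limit along $\cU$.
A member $\cO$ of our cover contains $(\bar x,\bar\theta)$, and hence
contains $(x_j,\theta_j)$ for almost all $j$.
Let $\bar u$ and $E$ belong to $\cO$.
The functions
$v\mapsto H(\varphi(x_j;\bar u+Ev,\theta_j),\theta_j)$
induce a definable function $e$ on the closed unit ball of $\cN^n$.
It satisfies the bounds in (\ref{eq:sharp}), where $v_0$ is the class of
$(v_0(x_j,\theta_j))$.
If $v\in M^n$ and $\norm{v}\le1$, then $\bar u+Ev$ is a limited word over
$M$, so $e(v)\in M$ by Lemma~\ref{lem:experiment}.
Lemma~\ref{lem:sharp} gives $v_0\in M^n$.
The first claim of Lemma~\ref{lem:experiment}, applied to $\bar u+Ev_0$,
now gives the required program.

Next, let $V$ be an open ball of states that are reachable from $0$ for
the plant $\bar\theta$.
The countably many sets
\[
 S_\sigma=\{x\in V:\sigma\mbox{ solves }(x,\theta_j)
 \mbox{ for almost all }j\}
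\]
cover $V$.
By Baire's theorem, one of them is dense in an open ball $V_1\subset V$.
Fix this $\sigma$.
Its runs from $V$ are bounded uniformly in $\theta$, so they involve only
one restriction of the model.
Hence there is a definable family $(A_q)_{q\in\Rset^d}$ such that
$A_{p_j}=\{x\in V:\sigma\mbox{ solves }(x,\theta_j)\}$.

By Lemma~\ref{lem:ball}, for each $j$ some ball in $V_1$ of a fixed radius
$s$ misses the boundary of $A_{p_j}$.
Let $V_2$ be the open ball of radius $s/2$ about the limit of the centers
along $\cU$.
For almost all $j$, $V_2$ lies in the $j$-th ball.
It contains a point of $S_\sigma$ and is connected.
Therefore $V_2\subset A_{p_j}$ for almost all $j$.

Some rational word drives $0$ into $V_2$ for the plant $\bar\theta$.
By continuity, it drives a fixed ball $B(0,\varepsilon)$ into $V_2$ for
all $\theta$ near $\bar\theta$.
This word followed by $\sigma$ is a program $\sigma_k$.
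For almost all $j$, it solves $(x,\theta_j)$ for all
$x\in B(0,\varepsilon)$.
Taking such a $j$ with $j>\max\{k,1/\varepsilon\}$ contradicts the choice
of $\theta_j$.
\qed

It remains to bound the time spent on approximate regulation.
A \emph{finite controller} is a finite decision tree.
At each node it checks whether the current output lies in each of finitely
many balls, and accordingly it stops or selects an input and a next node.
By \emph{disturbances of size $\delta$} we mean arbitrary terms of norm
less than $\delta$, added at every step to both equations of
(\ref{eq:system}).

\begin{lemma}\label{lem:tree}
 Let $\Omega$ be a compact metric space, let $f,h$ be continuous in all
 arguments, and let $O$ be open.
 If a controller $\Gamma$ steers $\overline B(0,R)$ into $O$, then some
 finite controller does so under all disturbances of some size $\delta>0$.
 If $\Gamma$ needs at most $T$ steps, the finite controller can be chosen
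 to need at most $T$ steps.
\end{lemma}

\proof
Call a nonempty compact set $K\subset\Rset^n\times\Omega$ \emph{$j$-good}
if, for some $\delta>0$, a finite controller stops in $O$ within $j$ steps
from all pairs within distance $\delta$ of $K$, under all disturbances of
size $\delta$.
We allow $j=\infty$, with $\infty-1=\infty$.
No set is $(-1)$-good.
For $y\in h(K)$, put
\[
 K_y=K\cap h^{-1}(y),\qquad
 K_{y,u}=\{(f(x,u,\theta),\theta):(x,\theta)\in K_y\}.
\]
Call $y$ \emph{$j$-safe} if $K_y\subset O\times\Omega$ or if $K_{y,u}$ is
$(j-1)$-good for some $u$.

We claim that $K$ is $j$-good if every $y\in h(K)$ is $j$-safe.
By compactness, the pairs $z$ with $\dist(z,K)<\delta_y$ and
$\norm{h(z)-y}<2\delta_y$ lie in any prescribed neighborhood of $K_y$ when
$\delta_y$ is small.
In the first case of safety, choose $\delta_y$ so that all these pairs lie
in $O\times\Omega$.
In the second case, let $\delta'$ be the tolerance for $K_{y,u}$.
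Choose $\delta_y\le\delta'$ so that the input $u$, with any disturbance of
size $\delta_y$, takes these pairs to within $\delta'$ of $K_{y,u}$.
Finitely many balls $B(y,\delta_y)$ cover $h(K)$.
Let $\delta$ be smaller than their radii and so small that the disturbed
output of each pair within $\delta$ of $K$ lies in one of them.
The controller picks the first such ball.
It then stops, or applies $u$ and continues with the controller for
$K_{y,u}$.
This proves the claim.

Put $T=\infty$ if no bound is given, and suppose that
$K^0=\overline B(0,R)\times\Omega$ is not $T$-good.
Then some $y_0\in h(K^0)$ is not $T$-safe.
On seeing $y_0$, $\Gamma$ cannot stop, because
$K^0_{y_0}\not\subset O\times\Omega$.
It applies an input $u_0$, and $K^1=K^0_{y_0,u_0}$ is not $(T-1)$-good.
Repeating this, we obtain outputs $y_t$, for all integers $0\le t\le T$,
along which $\Gamma$ does not stop.
The sets of initial pairs that produce $y_0,\ldots,y_t$ are nonempty,
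compact and nested.
A common point of these sets contradicts the hypothesis on $\Gamma$.
\qed

We can now give the second algorithm.
Let $J$ be as in Lemma~\ref{lem:list}, and put $R_1=R$.
Given $R_k$, let $\Gamma_k$ be a finite controller that steers
$\overline B(0,R_k)$ into $B(0,1/J)$.
Running $\Gamma_k$, then $\sigma_k$, and then the test takes a bounded
number of steps and uses bounded inputs.
By compactness, from $\overline B(0,R_k)$ this ends in a ball
$\overline B(0,R_{k+1})$ that does not depend on $\theta$.

\begin{alg}\label{alg:uniform}\rm
 \ \\
 \noindent{\bf{(Initialization)}}
 Given a bound $R$ on $\norm{x(0)}$, choose $\Gamma_1,\ldots,\Gamma_J$ as
 above.

 \noindent{\bf{(Loop)}}
 \begin{algorithmic}
  \FOR {$k=1,\ldots,J$}
  \STATE Run $\Gamma_k$ until it stops;
  \STATE Run $\sigma_k$, and then test;
  \IF {the test succeeds}
  \STATE \algbreak;
  \ENDIF
  \ENDFOR
 \end{algorithmic}
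\end{alg}

\begin{theorem}\label{thm:uniform}
 Under Assumptions~\ref{asm:test} and \ref{asm:rank}, the following are
 equivalent.
 \begin{description}
 \item[(a)]
  For all $R,\varepsilon>0$, some controller steers $\overline B(0,R)$ into
  $B(0,\varepsilon)$.
 \item[(b)]
  For every $R>0$ there is $T\in\Nset$ such that some controller steers
  $\overline B(0,R)$ into $\{0\}$ within $T$ steps.
 \item[(c)]
  For every $R>0$ there is $T\in\Nset$ such that, for every
  $\varepsilon>0$, some finite controller steers $\overline B(0,R)$ into
  $B(0,\varepsilon)$ within $T$ steps, under all disturbances of some size
  $\delta(R,\varepsilon)>0$.
 \end{description}
 If they hold, Algorithm~\ref{alg:uniform} achieves {\rm(b)} with bounded
 inputs.
\end{theorem}

\proof
Assume (a).
The controllers $\Gamma_k$ exist by Lemma~\ref{lem:tree}.
Each program $\sigma_k$ is started in $B(0,1/J)$.
By Lemma~\ref{lem:list}, one of the $J$ tests succeeds, whatever $\theta$
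is, and the algorithm then stops at the origin.
Each iteration has bounded length and bounded inputs, so (b) holds.
Lemma~\ref{lem:tree} with $O=B(0,\varepsilon)$ shows that (b) implies (c)
with the same $T$.
Clearly (c) implies (a).
\qed

\begin{cor}\label{cor:hanba}
 Assume state feedback, and let $\Omega\subset\Rset^{n_\theta}$ be compact.
 Let $f$ be a $C^1$ map whose restrictions to bounded boxes are definable
 in one o-minimal structure.
 Suppose that, for all $x$ and $\theta\in\Omega$, some word $u$ gives
 $\varphi(x;u,\theta)=0$ with $\partial\varphi/\partial u$ of rank $n$.
 Then some controller steers $\Rset^n$ into $\{0\}$ if and only if some
 controller steers $\Rset^n$ into a bounded set.
 In that case the time can be bounded uniformly over $\Omega$ and over
 each bounded set of initial states.
\end{cor}

\proof
Necessity is clear.
For sufficiency, note that Assumptions~\ref{asm:test} and \ref{asm:rank}
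hold, with the model that equals $(f(x,u,p),x)$ for $p$ in a box containing
$\Omega$ and is zero for other $p$.
Lemma~\ref{lem:approx}(A) gives (a) of Theorem~\ref{thm:uniform}.
Since $x(0)$ is measured, the controller can run
Algorithm~\ref{alg:uniform} with the least positive integer
$R\ge\norm{x(0)}$.
\qed

We close with four examples, all with a scalar state and state feedback.
Each shows that one hypothesis cannot be omitted.

\begin{exa}[tameness]\label{ex:smooth}\rm
 Let $\Omega=[0,1]$, and identify the ternary Cantor set $C$ with the set
 of binary sequences.
 Let $b_k:\Rset\to[0,1]$ be smooth, compactly supported, and equal on $C$
 to the $k$-th binary digit.
 Let $\chi$ be smooth, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside
 $[-2,2]$.
 Put $\alpha_k=\sum_{i=1}^k\varepsilon_ib_i$, $\alpha=\lim_k\alpha_k$, and
 \[
  F(u,\theta)=u-\sum_{k\ge1}\varepsilon_kb_k(\theta)\,
  \chi\bigl(k(u-\alpha_{k-1}(\theta))\bigr),\qquad f=\tanh F.
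 \]
 Here $\varepsilon_0=1$, and $\varepsilon_k\in(0,\varepsilon_{k-1}/3]$ is
 chosen so that the $k$-th term has $C^k$ norm at most $2^{-k-1}$.
 Then $f$ is bounded and $C^\infty$, and $\partial F/\partial u\ge1/2$.
 Since $|\alpha-\alpha_{k-1}|\le1/k$, we have $F(\alpha(\theta),\theta)=0$.
 Thus the system is approximately regulable and satisfies all hypotheses of
 both theorems except tameness.

 If $\theta\in C$ and $u\ne\alpha(\theta)$, only finitely many terms of the
 series are nonzero.
 Hence $F(u,\theta)$ lies in a countable set that depends only on $u$.
 For a given controller and $x(0)=1$, the parameters in $C$ therefore
 generate only countably many finite histories that avoid $0$.
 Each history determines the next input.
 That input reaches $0$ for at most one $\theta\in C$, because $\alpha$ is
 injective on $C$.
 Every controller thus fails for all but countably many $\theta\in C$.
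\end{exa}

The other examples share one argument.
Prescribing the sequence of states fixes the inputs $u(t)$ of a given
controller.
Suppose that this sequence occurs whenever $|u(t)-\theta|\ge r_t$ for all
$t$.
If $\sum_t2r_t<1$, then it occurs for some $\theta\in[0,1]$.

\begin{exa}[an open set reachable from the target]\label{ex:access}\rm
 Let $f=\frac12\min\{|x|,|u-\theta|\}$ and $\Omega=[0,1]$.
 The origin is reachable in one step, and every trajectory converges to it.
 With $x(t)=r_t=2^{-t-3}$, we see that no controller reaches it for all
 $\theta$.
 Of the hypotheses of Theorem~\ref{thm:finite}, only the second item of
 Assumption~\ref{asm:reach} fails.
\end{exa}

\begin{exa}[the rank condition]\label{ex:rank}\rm
 Let $f=\min\{\theta_2,|u-\theta_1|\}+\max\{u-2,0\}$ and $\Omega=[0,1]^2$.
 The input $u=0$ gives condition (A), and Theorem~\ref{thm:finite} gives
 exact regulation in finite time.
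 Given $T$, take $x(0)=1$ and $\theta_2=r_t=1/(4T)$, and prescribe
 $x(t+1)=\theta_2+\max\{u(t)-2,0\}$ for $t<T$.
 The argument, applied to $\theta_1$, shows that no controller works within
 $T$ steps.
\end{exa}

\begin{exa}[return to a bounded set]\label{ex:escape}\rm
 Let $\psi(s)=1-(1-s)\max\{1-s^2,0\}^2$.
 This function is $C^1$ and semialgebraic, with $\psi(0)=0$, $\psi'(0)=1$,
 and $\psi(s)=1$ for $|s|\ge1$.
 Let $f=(1+x^2)\psi((1+x^2)(u-\theta))$ and $\Omega=[0,1]$.
 The hypotheses of Corollary~\ref{cor:hanba} hold with $u=\theta$.
 Prescribe $x(0)=2$ and $x(t+1)=1+x(t)^2$, with $r_t=1/x(t+1)$.
 For every controller that does not stop along this sequence, the state
 diverges for some $\theta$.
 Reachability with the rank condition is therefore not sufficient by
 itself.
\end{exa}

\section{Conclusion}
For continuous tame systems with a reachable and recognizable target, from
which an open set can be reached, exact adaptive regulation is possible
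whenever approximate regulation is.
For a compact family that comes from one model and satisfies the rank
conditions, the time is uniformly bounded on bounded sets of initial
states.
Higher accuracy then requires smaller disturbances but no more time.
The parameter never has to be identified.

These are existence results.
The proof gives no estimate of $T$ or of the admissible disturbance size.
No bound on $T$ can depend only on the dimensions and on the length of the
steering words: by the argument of the last three examples, the system
$f=\psi(k(u-\theta))$ needs at least $k/2$ steps from $x(0)=1$.
It remains open to bound $T$ explicitly in terms of the complexity of the
model and the constants of Assumption~\ref{asm:rank}, and to replace the
enumeration of programs by an efficient search.

\begin{thebibliography}{99}
\bibitem{Bolte2009}
J.~Bolte, A.~Daniilidis and A.~Lewis,
Tame functions are semismooth,
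\emph{Math. Program.} 117 (2009).

\bibitem{Dries1998a}
L.~van den Dries,
\emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{Dries1998b}
L.~van den Dries,
Dense pairs of o-minimal structures,
\emph{Fund. Math.} 157 (1998).

\bibitem{Dries1994}
L.~van den Dries, A.~Macintyre and D.~Marker,
The elementary theory of restricted analytic fields with exponentiation,
\emph{Ann. of Math.} 140 (1994).

\bibitem{Ekeland1974}
I.~Ekeland,
On the variational principle,
\emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem{Fu1986}
M.~Fu and B.~R.~Barmish,
Adaptive stabilization of linear systems via switching control,
\emph{IEEE Trans. Automat. Control} 31 (1986).

\bibitem{Hanba2015}
S.~Hanba,
Adaptive set-point regulation of discrete-time nonlinear systems,
arXiv preprint, May 2015.

\bibitem{Ho2021}
D.~Ho, H.~M.~Le, J.~C.~Doyle and Y.~Yue,
Online robust control of nonlinear systems with large uncertainty,
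arXiv:2103.11055, 2021.

\bibitem{Karafyllis2018}
I.~Karafyllis, M.~Kontorinaki and M.~Krstic,
Adaptive control by regulation-triggered batch least-squares estimation of
non-observable parameters,
arXiv:1811.10833, 2018.

\bibitem{Krstic1995}
M.~Krsti\'c, I.~Kanellakopoulos and P.~V.~Kokotovi\'c,
\emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.

\bibitem{Li2026}
H.~Li,
Adaptive control for general nonlinear stochastic systems,
arXiv:2610.35182, 2026.

\bibitem{Martensson1985}
B.~M{\aa}rtensson,
The order of any stabilizing regulator is sufficient a priori information
for adaptive stabilization,
\emph{Systems Control Lett.} 6 (1985).

\bibitem{Pillay1988}
A.~Pillay,
On groups and fields definable in o-minimal structures,
\emph{J. Pure Appl. Algebra} 53 (1988).

\bibitem{Pillay1986}
A.~Pillay and C.~Steinhorn,
Definable sets in ordered structures I, and II (with J.~F.~Knight),
\emph{Trans. Amer. Math. Soc.} 295 (1986).

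\bibitem{Sontag1979}
E.~D.~Sontag,
On the observability of polynomial systems, I: Finite-time problems,
\emph{SIAM J. Control Optim.} 17 (1979).

\bibitem{Sontag1981}
E.~D.~Sontag,
Conditions for abstract nonlinear regulation,
\emph{Inform. and Control} 51 (1981).

\bibitem{Sussmann1979}
H.~J.~Sussmann,
Single-input observability of continuous-time systems,
\emph{Math. Systems Theory} 12 (1979).

\bibitem{Zhao2002}
J.~Zhao and I.~Kanellakopoulos,
Active identification for discrete-time nonlinear control, I and II,
\emph{IEEE Trans. Automat. Control} 47 (2002).
\end{thebibliography}

\end{document}
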